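# Boom, bust and the number of switches under heterogeneous tempered best response dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**

When payoff types are persistent and switching rates depend on payoff gains, the aggregate strategy has no dynamic of its own and can move back and forth. We ask how far it can travel. Consider any tempered best response dynamic in a binary aggregate game with positive externality and a continuous type distribution. We prove that the total variation of the aggregate strategy and the mean number of switches per agent are at most $2+KW^{1/6}$. Here $W\le 1/2$ measures how far the initial composition is from being sorted by type, and $K$ is a large absolute constant. Hence every trajectory converges to a single equilibrium, even if equilibria are not isolated. The number 2 cannot be lowered: in a suitable game, an almost sorted society goes through an almost complete boom and bust. Yet no interval longer than $70\sqrt W$ is ever crossed three times. The bounds fail if entry and exit are tempered by different functions. For a Baire-generic pair of $C^1$ tempering functions with zero slope at the origin, the aggregate strategy in a linear game with a continuum of equilibria swings forever, from every composition bounded away from 0 and 1.

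# 1 Introduction

This paper studies how much fluctuation persistent payoff heterogeneity can generate in a binary-choice game. Under the standard best response dynamic (BRD), the aggregate strategy follows a one-dimensional autonomous equation (Ely and Sandholm, 2005), so it moves monotonically. Under the tempered BRD (tBRD) of Zusai (2018b), agents with more to gain switch faster, and no such equation exists. Zusai (2018a) shows that an unsorted strategy composition can then carry the aggregate strategy away from a stable aggregate equilibrium. He also shows that moves away from equilibrium occur arbitrarily close to an interior Bayesian equilibrium. These results concern a single move. Can such moves be repeated? Could a small group of misplaced agents, amplified by positive externality, drive the society through one boom and bust after another?

We find that such a group can drive one boom and bust, but not two. Assume positive externality and a continuous type distribution, and let $W$ be the initial mass of participants whose types exceed the cut-off type. Under any tBRD, the aggregate strategy cannot cross an interval longer than $70\sqrt W$ three times (Theorem 1). Small oscillations cannot add up to much either. The total distance traveled and the mean number of switches per agent are at most $2+KW^{1/6}$, and the number of switches has an exponential tail (Theorem 2). The constants do not depend on the payoff function, the type distribution or the tempering function. For every tempering function, there are games that approach the distance 2 as $W\to0$ (Theorem 3).

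These bounds rest on the use of one tempering function for both entry and exit. Zusai (2018a) also considers monotone dynamics in which the two functions differ. For a generic pair in a natural class, the aggregate strategy in a linear game with a continuum of equilibria comes arbitrarily close to both 0 and 1 at arbitrarily late times (Theorem 4). Nearby games with a unique equilibrium show arbitrarily many swings.

The closest known results are the stability theorems for potential games in Sandholm (2001) and, for heterogeneous populations, in Zusai (2018a, 2019). A potential function counts each switch by its payoff gain. It yields convergence to the set of equilibria, but it does not bound the number of switches, because gains can be arbitrarily small. Energy arguments do bound convergence times or numbers of switches in threshold models on networks, in terms of the size or the growth of the network (Adam, Dahleh, and Ozdaglar, 2012; Tamuz and Tessler, 2015). We know of no earlier bound for nonaggregable dynamics that is uniform over games. Park and Pego (2023) obtain nonconvergence in a different nonlocal gradient system by superimposing perturbations of the initial state that cause ever slower drifts along a continuum of equilibria. Theorem 4 uses a related mechanism, with the perturbations placed in the switching rates.

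Section 2 presents the model. Section 3 introduces the reserve of a composition and excludes a third large swing. Section 4 counts switches, and Section 5 treats asymmetric tempering. Section 6 concludes. Proofs are in the appendix.

# 2 Model

## 2.1 Binary aggregate games

We follow Zusai (2018a). A unit mass of agents choose between $I$ (In) and $O$ (Out). Those who choose $I$ are **participants**. An agent of **type** $\theta\in\mathbb R$ receives $\theta$ from $O$. Types have a continuous c.d.f. $P$. A **Bayesian strategy**, or composition, is a measurable function $x:\mathbb R\to[0,1]$ that gives the participation rate of each type. Its **aggregate strategy** is $\bar x=\int x\,dP$.

Every participant receives $F(\bar x)$. Throughout the paper, $F:[0,1]\to\mathbb R$ is Lipschitz continuous and strictly increasing (**positive externality**). A **Bayesian equilibrium** satisfies $x(\theta)=\mathbf 1\{\theta\le F(\bar x)\}$ for $P$-almost all $\theta$. An **aggregate equilibrium** satisfies $\bar x=P(F(\bar x))$.

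For $c\in\mathbb R$, let
$$M(c):=\int_{\theta>c}x\,dP,\qquad N(c):=\int_{\theta<c}(1-x)\,dP$$
be the masses of participants above $c$ and of nonparticipants below $c$. Then
$$\bar x=P(c)+M(c)-N(c).\tag{1}$$

**Definition 1** (Disorder). The **disorder** of $x$ is $W(x):=\sup_c\min\{M(c),N(c)\}$.

The function $M$ is nonincreasing, $N$ is nondecreasing, and they agree at a cut-off type, where $P(c)=\bar x$. So $2W(x)$ is the $L^1(P)$ distance from $x$ to the perfectly sorted composition with the same aggregate, and $W(x)\le1/2$. Monotonicity of $M$ and $N$ also gives
$$W(x)\le\max\{M(c),N(c)\}\qquad\text{for every }c.\tag{2}$$

## 2.2 Tempered dynamics and individual switches

A **tempering function** is a nondecreasing Lipschitz function $Q:\mathbb R\to[0,1]$ such that $Q(q)>0$ if and only if $q>0$. Given tempering functions $Q_I$ for entry and $Q_O$ for exit, the composition follows
$$\dot x_t(\theta)=(1-x_t(\theta))\,Q_I(\pi_t-\theta)-x_t(\theta)\,Q_O(\theta-\pi_t),\qquad \pi_t:=F(\bar x_t).\tag{3}$$
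The right side is Lipschitz both in the supremum norm and in $L^1(P)$. So there is a unique solution from each $x_0$, and on bounded time intervals it depends continuously on $(F,Q_I,Q_O)$. We write $M_t$ and $N_t$ for the masses at $x_t$, and $W_0:=W(x_0)$.

**Definition 2** (Tempered BRD; Zusai (2018b)). The dynamic (3) is a **tBRD** if $Q_I=Q_O=:Q$.

To follow an individual, draw her type $\theta$ from $P$ and let her start at $I$ with probability $x_0(\theta)$. She receives *entry signals* and *exit signals* from independent Poisson processes with intensities $Q_I(\pi_t-\theta)$ and $Q_O(\theta-\pi_t)$. At each signal she takes the indicated action. By (3), she plays $I$ at time $t$ with probability $x_t(\theta)$, given her type.

Let $S$ be the number of times she changes her action during $[0,\infty)$. At most one term in (3) is nonzero at any time, so
$$\int_0^\infty|\dot{\bar x}_t|\,dt\ \le\ \int_0^\infty\!\!\int|\dot x_t|\,dP\,dt\ =\ \mathbb E S.\tag{4}$$

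# 3 Reserves and large swings

In this section and the next, the dynamic is a tBRD.

## 3.1 The reserve as a summary measure

We say that $c$ is **visited** at time $t$ if it is the indifferent type, i.e., $\pi_t=c$. The **entry exposure** and the **exit exposure** of type $c$ during $[s,t]$ are
$$a_c[s,t]:=\int_s^tQ(\pi_r-c)\,dr,\qquad b_c[s,t]:=\int_s^tQ(c-\pi_r)\,dr.$$
These are the expected numbers of the two kinds of signals. The first is nonincreasing in $c$ and the second is nondecreasing. From (3),
$$1-x_t(\theta)\ge(1-x_s(\theta))\,e^{-a_\theta[s,t]},\qquad x_t(\theta)\ge x_s(\theta)\,e^{-b_\theta[s,t]}.\tag{5}$$
The second inequality is an equality if $a_\theta[s,t]=0$.

Disorder can grow along a trajectory, so we isolate a part of it that cannot. For $c\in[F(0),F(1)]$, let $g(c):=P(c)-F^{-1}(c)$. This is the velocity of the aggregate strategy under the standard BRD when $c$ is the indifferent type. Put
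$$m_t(c):=\min\{M_t(c),\,N_t(c)-g(c)\},\qquad n_t(c):=m_t(c)+g(c).$$
The quantity $-m_t(c)$ is the usual potential of the game, computed after each payoff is replaced by the indicator that it exceeds $c$.

**Definition 3** (Reserve). The **reserve** at time $t$ is $\rho_t:=\sup_{c\in[F(0),F(1)]}\min\{m_t(c),n_t(c)\}$.

**Lemma 1** (Depletion of the reserve). *Consider a tBRD. Let $c\in[F(0),F(1)]$ and $s\le t$, and write $m_t=m_t(c)$ and $n_t=n_t(c)$.*

*i) $m_t=M_t(c)$ if $\pi_t\le c$, and $n_t=N_t(c)$ if $\pi_t\ge c$.*

*ii) Both $m$ and $n$ are nonincreasing in time. Moreover, $m_t\le e^{-b_c[s,t]}m_s$ and $n_t\le e^{-a_c[s,t]}n_s$.*

*iii) If $c$ is visited at time $t$ or later, then $m_t,n_t\ge0$ and*
$$\max\big\{(1-e^{-a_c[s,t]})\,n_s,\ (1-e^{-b_c[s,t]})\,m_s\big\}\ \le\ m_s-m_t=n_s-n_t\ \le\ \min\{m_s,n_s\}\ \le\ \rho_s.$$

*iv) The reserve is continuous and nonincreasing in time, and $0\le\rho_t\le W(x_t)$.*

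Part iii) says what a reversal requires. Suppose that the indifferent type rises through $c$ and stays above it long enough for most nonparticipants below $c$ to enter. It can come back only if, at the moment of passage, those nonparticipants were nearly matched in mass by participants above $c$.

## 3.2 Why is there no second boom?

An upswing that will be reversed is therefore carried by participants who want to leave but are slower than the entrants. With a common tempering function, they can be slower only if their payoff deficits are smaller. Roughly speaking, types must be packed more densely above the indifferent type than below it. A downswing that will be reversed needs the opposite. The next lemma shows that the two requirements conflict on any range of types that is large relative to the misplaced mass.

**Lemma 2** (Three passages). *Consider a tBRD. Suppose that $\pi$ takes the values $c,c',c,c'$ at times $t_1<t_2<t_3<t_4$, where $c<c'$. If $\ell>0$, $m_{t_1}(c)\le\ell$ and $n_{t_1}(c')\le\ell$, then*
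$$P(c')-P(c)<264\,\ell.$$

This gives a restriction on the observable path of the aggregate strategy.

**Theorem 1** (No third crossing). *Consider a tBRD in a binary aggregate game with positive externality and a continuous type distribution. Suppose that $t_1<t_2<t_3<t_4$ and*
$$\bar x_{t_1},\ \bar x_{t_3}\le y,\qquad \bar x_{t_2},\ \bar x_{t_4}\ge y+A.$$
*Then $A\le70\sqrt{W_0}$. The same holds with the roles of $(t_1,t_3)$ and $(t_2,t_4)$ interchanged.*

# 4 The number of switches

## 4.1 A bound that does not depend on the game

Theorem 1 leaves room for infinitely many small oscillations, at different scales and locations, whose lengths might have an infinite sum. Our main result excludes this.

**Theorem 2** (Universal bound on switching). *There is an absolute constant $K$ with the following property. Consider any tBRD in any binary aggregate game with positive externality and a continuous type distribution. From every initial composition,*
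$$\Pr(S\ge n)\le K\min\{W_0^{1/5},\,e^{-n/20}\}\qquad\text{for all }n\ge3,\tag{6}$$
*and*
$$\int_0^\infty|\dot{\bar x}_t|\,dt\ \le\ \mathbb ES\ \le\ 2+KW_0^{1/6}.\tag{7}$$

For the proof, we divide time into stages during each of which the reserve is halved. We assign an agent to the stage that contains her third-last switch. By Lemma 2, the indifferent type crosses a sufficiently wide gap between two such agents' types at most twice. A third switch thus requires a local reversal, and each local reversal depletes the reserve. This limits the mass of agents assigned to a stage, and the resulting bounds form a geometric series.

**Corollary 1** (Convergence to a single equilibrium). *Under the assumptions of Theorem 2, $x_t$ converges in $L^1(P)$ to a Bayesian equilibrium, whether or not equilibria are isolated.*

## 4.2 One boom and bust

One might expect the bound to tend to 1 as disorder vanishes, since the standard BRD moves the aggregate strategy monotonically. But the number 2 in (7) cannot be lowered for any tempering function.

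**Theorem 3** (Boom and bust from a small seed). *For every tempering function $Q$ and every $\varepsilon>0$, there are a binary aggregate game with positive externality and a continuous type distribution, and an initial composition, such that:*

*i) the only aggregate equilibrium is $0$, and $W_0\le\bar x_0\le\varepsilon$;*

*ii) under the tBRD with $Q$, the aggregate strategy rises above $1-\varepsilon$ and then converges to $0$.*

In the construction, the initial participants are the agents with the best outside options. Types crowd together toward the top. At each step of the boom, the next entrants gain much more by entering than the initial participants would gain by leaving. The boom goes on until almost nobody is left to enter, and then it unravels. Under the standard BRD, the aggregate strategy in the same game falls monotonically to zero.

## 4.3 Caveats

Our proof allows $K=10^8$, and we do not claim that this constant or the exponents are optimal. The content of Theorem 2 lies in its uniformity and in the leading term 2.

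The game in Theorem 3 depends on $\varepsilon$, so the theorem does not contradict local stability in any fixed game. Indeed, its equilibrium attracts every composition and is thus distributionally stable in the sense of Zusai (2018a).

# 5 Different tempering of entry and exit

Now let $Q_I$ and $Q_O$ differ. Agents still switch only to best responses, and larger gains still cause faster switches.

Let $\mathcal Q$ be the set of $C^1$ functions on $[0,1]$ with $Q(0)=Q'(0)=0$, $Q'\ge0$ and $Q(1)\le1$. We extend them by $0$ to the left and by $Q(1)$ to the right. With the $C^1$ norm on $[0,1]$, $\mathcal Q$ is a complete metric space. Some of its members vanish near the origin, but (3) is well posed for them too.

**Theorem 4** (Perpetual booms and busts). *Let types be uniform on $[0,1]$ and let $F(\bar x)=\bar x$. There is a dense $G_\delta$ set $\mathcal G\subset\mathcal Q^2$ such that every $(Q_I,Q_O)\in\mathcal G$ has the following properties. Both functions have positive derivatives on $(0,1]$. From every $x_0$ with $\inf x_0>0$ and $\sup x_0<1$, the solution of (3) satisfies*
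$$\liminf_{t\to\infty}\bar x_t=0,\qquad\limsup_{t\to\infty}\bar x_t=1.$$

In this game every aggregate strategy is an aggregate equilibrium. If small gains trigger exit much more readily than entry, the society drifts down along the equilibria. As the composition becomes better sorted, ever smaller gains govern the drift. For a generic pair, the favored direction alternates infinitely often as the gain tends to zero.

By density, such pairs come arbitrarily close to every symmetric pair in $\mathcal Q^2$. This includes $Q_I(q)=Q_O(q)=q^3$, the specification in the leading example of Zusai (2018a). The uniform bound also fails among games with a unique equilibrium.

**Corollary 2** (Many swings around a unique equilibrium). *Let $(Q_I,Q_O)\in\mathcal G$, let types be uniform on $[0,1]$, and let $n\ge3$. If $\lambda<1$ is close enough to $1$, then the game with $F(\bar x)=\frac12+\lambda(\bar x-\frac12)$ has the unique aggregate equilibrium $\frac12$, and the aggregate strategy from $x_0\equiv\frac12$ crosses $[1/n,1-1/n]$ at least $n$ times.*

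# 6 Concluding remarks

Under a tBRD, an observer cannot predict the aggregate strategy from its current value. Still, positive externality restricts its whole path in a way that requires no knowledge of payoffs, types or switching costs. In particular, repeated large swings from an almost sorted state cannot be explained by an unobserved composition. Some other ingredient is needed, and Section 5 shows that a difference between the distributions of entry and exit costs can be enough.

We have not determined the supremum of $\mathbb ES$ when initial disorder is unrestricted. We know only that it is finite and at least 2. Nor do we know whether a uniform bound holds with more than two actions, since our argument depends on the linear order of types.

# A Proofs

Replacing $\theta$ by $-\theta$, $x$ by $1-x$, and $F(y)$ by $-F(1-y)$ turns a tBRD into another tBRD with positive externality. This **mirror transformation** interchanges $M$ with $N$, $m$ with $n$, and entry with exit. It preserves $W$, $\rho$ and $S$.

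## A.1 Proof of Lemma 1

By (1), $M_t(c)-(N_t(c)-g(c))=\bar x_t-F^{-1}(c)$, which has the sign of $\pi_t-c$. This gives i).

The masses $M_t(c)$ and $N_t(c)$ are 1-Lipschitz in $t$, and hence so are $m_t$ and $n_t$. At almost every $t$ with $\pi_t\le c$,
$$\dot n_t=\dot m_t=\dot M_t(c)=-\int_{\theta>c}Q(\theta-\pi_t)\,x_t\,dP\le-Q(c-\pi_t)\,m_t\le0.$$
Likewise, $\dot m_t=\dot n_t\le-Q(\pi_t-c)\,n_t\le0$ at almost every $t$ with $\pi_t\ge c$. Since $Q$ vanishes on $(-\infty,0]$, both $\dot m_t\le-Q(c-\pi_t)m_t$ and $\dot n_t\le-Q(\pi_t-c)n_t$ hold at almost all times. This gives ii).

At a visit to $c$, both $m$ and $n$ are nonnegative by i). So they are nonnegative at all earlier times. Their difference is constant, and iii) follows from ii).

The reserve is a supremum of nonincreasing 1-Lipschitz functions of time. Taking $c=\pi_t$ shows $\rho_t\ge0$. Since $m_t(c)\le M_t(c)$ and $n_t(c)\le N_t(c)$, we have $\rho_t\le W(x_t)$. □

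## A.2 Proof of Lemma 2

By Lemma 1,
$$M_{t_1}(c)\le\ell,\qquad N_{t_2}(c')\le\ell,\qquad M_{t_3}(c)\le\ell.$$
Let $h:=33\ell$, and suppose to the contrary that $P(c')-P(c)\ge8h$. Choose $c=z_0<z_1<\dots<z_8\le c'$ with $P(z_{i+1})-P(z_i)=h$.

Call a triple $u<v<w$ *widening* if $w-v\ge v-u$, and *narrowing* otherwise. Two of the triples $(z_1,z_2,z_3)$, $(z_3,z_4,z_5)$, $(z_5,z_6,z_7)$ are of the same kind. We show that two widening triples contradict the passages at times $t_1,t_2,t_3$. The mirror argument, applied to $t_2,t_3,t_4$, excludes two narrowing triples.

So let $u<v<w\le u'<v'<w'$ be two widening triples among these. For $z\in[z_1,z_7]$, let $s(z)\in(t_1,t_2)$ be the first visit to $z$ after $t_1$.

*Step 1: a necessary condition for the return.* At time $t_1$, the nonparticipants with types in $(z,c')$ have mass at least $h-\ell=32\ell$. At time $t_2$ they have mass at most $\ell$. Their entry exposures are at most $a_z[t_1,t_2]=a_z[s(z),t_2]$. So (5) gives $e^{-a_z[s(z),t_2]}\le1/32$. As $z$ is visited again between $t_2$ and $t_3$, Lemma 1 iii) implies
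$$N_{s(z)}(z)\le2M_{s(z)}(z)\qquad\text{for all }z\in[z_1,z_7].\tag{A.1}$$

*Step 2: each high type has a low participation rate.* Let $s:=s(v)$. We have $\pi\le v$ on $[t_1,s]$, so $M_s(v)\le M_{t_1}(c)\le\ell$. By (A.1), $N_s(v)\le2\ell$.

During $[t_1,s]$, types in $(u,v)$ enter at rate at most $Q(v-u)$. At time $t_1$ they include nonparticipants of mass at least $32\ell$. Hence $e^{-Q(v-u)(s-t_1)}\le1/16$. During the same period, types $\theta\ge w$ do not enter, and they exit at rate at least $Q(w-v)\ge Q(v-u)$. Therefore
$$x_s(\theta)\le1/16\qquad\text{for all }\theta\ge w.\tag{A.2}$$

*Step 3: choice of a level.* We find $z\in(u',w')$ such that
$$\int_{z-r}^{z}(1-x_s)\,dP\ \ge\ 3\int_z^{z+r}x_s\,dP\qquad\text{for all }r>0,\tag{A.3}$$
and the left side is positive. The argument is a variant of the one in Riesz's rising sun lemma.

Put $d:=v'-u'$ and $\kappa:=h/(2d)$. Let $z$ maximize
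$$G(y):=P(y)-P(u')-\kappa(y-u')-4\kappa\max\{y-v',0\}$$
over $[u',v'+d]\subset[u',w']$. We have $G(v')=h/2$, whereas $G(y)\le2h-3h/4-h=h/4$ for $y\ge v'+d/2$. So $z<v'+d/2$ and $P(z)-P(u')\ge h/2$.

For $0<r\le d/2$, it follows that
$$P(z+r)-P(z)\le5\kappa r,\qquad P(z)-P(\max\{z-r,u'\})\ge\kappa r.$$
The first inequality comes from $G(z+r)\le G(z)$. The second comes from $G(z-r)\le G(z)$ if $z-r\ge u'$, and from $\kappa r\le h/4$ otherwise. By (A.2), the left side of (A.3) is at least $\frac{15}{16}\kappa r$, and the right side is at most $3\cdot\frac5{16}\kappa r$.

For $r>d/2$, the left side is at least $\frac{15}{16}\cdot\frac h4>3\ell$, and the right side is at most $3M_s(v)\le3\ell$. This proves (A.3).

*Step 4: contradiction.* Let $\omega(q):=e^{-Q(q)(s(z)-s)}$. We have $\pi\le z$ on $[s,s(z)]$. During this period, a type $\theta<z$ enters at rate at most $Q(z-\theta)$. A type $\theta>z$ does not enter, and exits at rate at least $Q(\theta-z)$. Thus
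$$N_{s(z)}(z)\ge\int_{\theta<z}\omega(z-\theta)(1-x_s)\,dP>0,\qquad M_{s(z)}(z)\le\int_{\theta>z}\omega(\theta-z)\,x_s\,dP.$$
On $(0,\infty)$ the function $\omega$ is positive, continuous and nonincreasing. So it is a mixture of indicators of intervals $(0,r)$ with $r\le\infty$. Integrating (A.3) against this mixture gives $N_{s(z)}(z)\ge3M_{s(z)}(z)$. Since $N_{s(z)}(z)>0$, this contradicts (A.1). □

## A.3 Proof of Theorem 1

It suffices to show $A\le70\sqrt\varepsilon$ for each $\varepsilon\in(W_0,1]$. We may assume $A\ge6\varepsilon$. Put
$$c:=F(y+A/3),\qquad c':=F(y+2A/3),\qquad\ell:=6\varepsilon/A.$$
Both $c$ and $c'$ are visited after $t_3$. So Lemma 1 iii) applies to them on $[t_1,t_3]$, where $\rho\le\varepsilon$.

Let $s$ be the last visit to $c'$ before $t_2$. During $[s,t_2]$, the aggregate strategy rises by at least $A/3$, while $N(c')=n(c')$ falls by at most $\varepsilon\le A/6$. By (1), $M(c')$ rises by at least $A/6$. By (5), it rises by at most $1-e^{-a_{c'}[s,t_2]}$. Hence $1-e^{-a_{c'}[t_1,t_2]}\ge A/6$, and Lemma 1 iii) gives $n_{t_1}(c')\le\ell$. The mirror argument for the fall that ends at $t_3$ gives $m_{t_1}(c)\le\ell$.

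These bounds persist after $t_1$, and $c,c',c,c'$ are visited in this order after $t_1$. So Lemma 2 yields $P(c')-P(c)<264\ell$. Since $m_{t_2}(c)$ and $n_{t_1}(c')$ are nonnegative,
$$g(c)\le N_{t_2}(c)\le N_{t_2}(c')\le\ell,\qquad-g(c')\le M_{t_1}(c')\le M_{t_1}(c)\le\ell.$$
Therefore
$$A/3=P(c')-P(c)+g(c)-g(c')\le266\,\ell,$$
which gives $A^2\le4788\,\varepsilon<70^2\varepsilon$. The last claim of the theorem is the mirror statement. □

## A.4 Proof of Theorem 2 and Corollary 1

Fix a finite horizon $T$, and count only the switches in $[0,T]$. All bounds will be independent of $T$. An agent of type $c$ can enter only when $\pi>c$ and can exit only when $\pi<c$. So $c$ is visited between any two of her switches.

**Lemma 3.** *Let $\tau\le\tau'\le T$ and $\rho_{\tau'}\ge\rho_\tau/2>0$. Let $E$ be the event that the agent switches at least three times and her third-last switch lies in $[\tau,\tau']$. Then $\Pr(E)\le18000\,\rho_\tau^{1/5}$.*

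*Proof.* Put
$$\delta:=\rho_\tau^{1/5}\le1,\qquad\ell:=\rho_\tau/\delta=\delta^4,\qquad D:=264\,\ell/\delta=264\,\delta^3.$$
By the mirror transformation, it suffices to show $\Pr(E,\ \theta>\pi_\tau)\le9000\,\delta$.

*Step 1: reduction to a counting problem.* Let $Z_0$ be the set of types $c>\pi_\tau$ with $\Pr(E\mid\theta=c)\ge\delta$. Take $c\in Z_0$, and let $\bar t$ be the last visit to $c$ in $[\tau,T]$. On $E$, an agent of type $c$ both enters and exits during $[\tau,\bar t]$. Hence $1-e^{-a_c[\tau,\bar t]}\ge\delta$ and $1-e^{-b_c[\tau,\bar t]}\ge\delta$. By Lemma 1 iii),
$$m_\tau(c)\le\ell,\qquad n_\tau(c)\le\ell\qquad\text{for all }c\in Z_0.\tag{A.4}$$
Here $m_\tau(c)=M_\tau(c)$. As $P$ is continuous, the agents with types in $Z_0$ who play $I$ at time $\tau$ have mass at most $\ell$.

Let $E'$ be the event that $E$ occurs and the agent plays $O$ at time $\tau$. Let $Z\subset Z_0$ be the set of types $c>\pi_\tau$ with $\Pr(E'\mid\theta=c)\ge\delta$. Then
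$$\Pr(E,\ \theta>\pi_\tau)\le\delta+\ell+\Pr(\theta\in Z).$$

We claim that, if $c_1<\dots<c_k$ lie in $Z$ and $P(c_{i+1})-P(c_i)\ge D$ for all $i<k$, then
$$k\le17/\delta^2.\tag{A.5}$$
Given the claim, take a largest such family. Every $\theta\in Z$ satisfies $|P(\theta)-P(c_i)|<D$ for some $i$. So $\Pr(\theta\in Z)\le2D\cdot17/\delta^2=8976\,\delta$, which proves the lemma. It remains to prove (A.5).

*Step 2: the order of visits.* By (A.4) and Lemma 2, the types $c_i,c_{i+1},c_i,c_{i+1}$ cannot be visited in this order during $[\tau,T]$.

Let $s_i$ be the first visit to $c_i$ after $\tau$. Let $j$ be the smallest index such that $c_j$ is visited during $[s_k,T]$. For $i\ge j$, let $r_i$ be the first visit to $c_i$ in $[s_k,T]$. For $i<j$, put $r_i:=T$. By continuity of $\pi$,
$$s_1<\dots<s_k=r_k<r_{k-1}<\dots<r_j.$$
For $i<k$, we have:

- $\pi<c_i$ on $[\tau,s_i)$;
- $\pi>c_i$ on $[s_{i+1},r_i)$;
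- if $i>j$, then $\pi<c_i$ on $[r_{i-1},T]$.

For the second statement, a visit to $c_i$ during $[s_{i+1},s_k]$ would be followed by a visit to $c_{i+1}$ and would thus produce the excluded order. On $[s_k,r_i)$ the statement holds by the definition of $r_i$. For the third statement, a visit to $c_i$ after $r_{i-1}$ would produce the excluded order for $c_{i-1}$ and $c_i$.

*Step 3: a third switch requires a local reversal.* Discard the indices $j$, $j+1$ and $k$. For a remaining index $i$, consider the following events for an agent of type $c_i$.

- (A) $s_i\le\tau'$, and she enters and then exits during $[s_i,s_{i+1}]$.
- (B) $i\ge j+2$, $r_i\le\tau'$, and she exits and then enters during $[r_i,r_{i-1}]$.
- (C) $i\ge j+2$, and she receives no exit signal during $[r_{i-1},r_{i-2}]$.

On $E'$, one of them occurs. Indeed, her first switch after $\tau$ is an entry at a time in $[s_i,\tau']$. If (A) fails, Step 2 shows that she does not exit during $[\tau,r_i]$. As she switches at least three times after $\tau$, this forces $i\ge j+2$. Her second and third switches after $\tau$ then lie in $(r_i,r_{i-1})$, because no entry is possible later. If $r_i\le\tau'$, this is (B). If $r_i>\tau'$, her third-last switch must be her first switch after $\tau$. She then plays $I$ throughout $[r_{i-1},T]$, which implies (C).

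Event (C) is unlikely. By (A.4), the participants with types in $(c_{i-2},c_{i-1})$ have mass at least $D-\ell$ at time $r_{i-1}$, and at most $\ell$ at time $r_{i-2}$. Their exit exposures are at most that of $c_i$. So (5) gives
$$\Pr(\mathrm C)=e^{-b_{c_i}[r_{i-1},r_{i-2}]}\le\frac{\ell}{D-\ell}<\frac\delta3.$$
Thus (A) or (B) has probability at least $\delta/3$. Call $i$ an A-index in the first case and a B-index in the second. Let $k_A$ and $k_B$ be the numbers of these indices, so that $k\le3+k_A+k_B$.

*Step 4: local reversals deplete the reserve.* Suppose $k_A\ge1$, and let $i$ be the largest A-index. Every other A-index $i'$ satisfies $b_{c_{i'}}[s_{i'},s_{i'+1}]\ge\delta/3$. These time intervals lie in $[\tau,s_i]$ and do not overlap. As exit exposure is nondecreasing in the type, Lemma 1 ii) gives
$$m_{s_i}(c_i)\le\ell\,e^{-(k_A-1)\delta/3}.$$

Let $\bar t$ now be the last visit to $c_i$ before $s_{i+1}$. Event (A) for $i$ requires an entry signal during $[s_i,\bar t]$. So $1-e^{-a_{c_i}[s_i,\bar t]}\ge\delta/3$, and Lemma 1 iii) gives $n_{s_i}(c_i)\le(3/\delta)\,m_{s_i}(c_i)$. Using $s_i\le\tau'$, parts i) and iv) of Lemma 1, and (2), we obtain
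$$\frac{\delta\ell}2=\frac{\rho_\tau}2\le\rho_{s_i}\le\max\{m_{s_i}(c_i),n_{s_i}(c_i)\}\le\frac{3\ell}\delta\,e^{-(k_A-1)\delta/3}.$$
Hence $k_A\le1+(3/\delta)\log(6/\delta^2)$.

Next suppose $k_B\ge1$, and let $i$ be the smallest B-index. Every other B-index $i'$ satisfies $a_{c_{i'}}[r_{i'},r_{i'-1}]\ge\delta/3$. These time intervals lie in $[\tau,r_i]$ and do not overlap. As entry exposure is nonincreasing in the type, $n_{r_i}(c_i)\le\ell e^{-(k_B-1)\delta/3}$. Event (B) for $i$ requires an exit signal between $r_i$ and the last visit to $c_i$ before $r_{i-1}$. So $m_{r_i}(c_i)\le(3/\delta)\,n_{r_i}(c_i)$. Since $r_i\le\tau'$, the same bound follows for $k_B$.

Finally, $\log(6/\delta^2)\le2+2(1/\delta-1)=2/\delta$. Thus $k\le5+12/\delta^2$, which implies (A.5). □

*Summing over stages.* Let $K_1:=18000/(1-2^{-1/5})$. We show that, for every $t\le T$,
$$\Pr(\text{at least three switches in }[t,T])\le K_1\rho_t^{1/5}.\tag{A.6}$$

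First suppose $\rho_t=0$, and suppose that some type $c$ switches three times in $[t,T]$ with positive probability. The argument for (A.4) then gives $m_t(c)=n_t(c)=0$. At the next visit to $c$ we have $M(c)=N(c)=0$, so the composition is a Bayesian equilibrium. Then $\pi$ stays at $c$, and type $c$ receives no more signals. This is a contradiction.

If $\rho_t>0$, let $\tau_j$ be the first time in $[t,T]$ at which $\rho\le2^{-j}\rho_t$, or $T$ if there is none. Apply Lemma 3 to $[\tau_j,\tau_{j+1}]$ for each $j\ge0$ with $\tau_j<T$, and sum the bounds. If $\tau_j<T$ for all $j$, then $\rho=0$ at $\lim_j\tau_j$. By the first case, the remaining time contributes nothing. This proves (A.6).

Taking $t=0$ and letting $T\to\infty$ gives $\Pr(S\ge3)\le K_1W_0^{1/5}$.

*The exponential tail.* Fix an integer $k\ge1$. Let $\tau$ be the first time in $[0,T]$ at which $\rho\le e^{-k/2}$, or $T$ if there is none. By (A.6), the agent switches at most twice after $\tau$, except with probability at most $K_1e^{-k/10}$.

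Suppose $\tau>0$, and consider an agent of type $c$. If $c$ is not visited during $[0,\tau]$, she switches at most once in this period. Otherwise, let $\bar t$ be the last such visit. By Lemma 1 and (2), and since $m_0(c),n_0(c)\le1$,
$$e^{-k/2}\le\rho_{\bar t}\le\max\{m_{\bar t}(c),n_{\bar t}(c)\}\le\exp\big(-\min\{a_c[0,\bar t],\,b_c[0,\bar t]\}\big).$$
So, for one of the two kinds of signals, the number $Y$ received during $[0,\bar t]$ is Poisson with mean at most $k/2$. Entries and exits alternate. Hence she switches at most $2Y+1$ times in $[0,\bar t]$, and at most once in $(\bar t,\tau]$. Moreover,
$$\Pr(Y\ge k)\le e^{-k}\,\mathbb Ee^Y\le e^{-k+(e-1)k/2}\le e^{-k/10}.$$
Letting $T\to\infty$, we get $\Pr(S\ge2k+3)\le(1+K_1)e^{-k/10}$. This also holds trivially for $k=0$.

Taking $k=\lfloor(n-3)/2\rfloor\ge n/2-2$ proves (6) with the constant $K_2:=(1+K_1)e^{1/5}$. As a minimum is at most a weighted geometric mean,
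$$\mathbb ES\le2+\sum_{n\ge3}K_2\,\big(W_0^{1/5}\big)^{5/6}\big(e^{-n/20}\big)^{1/6}\le2+120K_2W_0^{1/6}.$$
Together with (4), this proves Theorem 2 with $K=120K_2<10^8$. □

*Proof of Corollary 1.* By (4) and (7), the trajectory has finite length in $L^1(P)$, so it has a limit. The right side of (3) is continuous in $L^1(P)$, and its norm is integrable over time. Hence it vanishes at the limit. Since $Q(q)>0$ for $q>0$, the limit is a Bayesian equilibrium. □

## A.5 Proof of Theorem 3

Take an integer $k\ge6$ with $4/k\le\varepsilon$. Put $h:=1/k$, $\eta:=h/2$ and $L:=\log(1/\eta)$. Let $z_{-1}:=-2$, $z_0:=-1$ and $z_k:=0$. Since $Q(q)\to0$ as $q\to0$, we can successively choose negative numbers $z_1,\dots,z_{k-1}$ such that
$$|z_{i+1}|\le|z_i|/2,\qquad L\,Q(|z_{i+1}|)\le\frac\eta k\,Q(|z_i|/2)\qquad(0\le i\le k-2).$$

Define $P$ and $F$ by linear interpolation from $P(z_i)=ih$ and $F(ih)=z_{i-1}$ for $0\le i\le k$. Then $P(F(y))=\max\{y-h,0\}$, so $0$ is the only aggregate equilibrium. Call the types in $(z_{k-4},0]$ the *seed*, and let $x_0$ be their indicator function. Then $W_0\le\bar x_0=4h\le\varepsilon$.

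Consider consecutive phases $i=0,\dots,k-5$ of lengths $T_i:=L/Q(z_{i+2}-z_{i+1})$. Since $z_{i+2}-z_{i+1}\ge|z_{i+1}|/2$, we have $T_i\,Q(|z_{i+2}|)\le\eta/k$. We show by induction that, after $i$ phases,
$$x\ge1-\eta\ \text{ on }[z_0,z_i),\qquad x\ge1-i\eta/k\ \text{ on the seed}.\tag{A.7}$$

This holds for $i=0$. Assume that it holds at the start of phase $i$. Whenever $x\ge1-\eta$ on both of these sets,
$$\bar x\ge(i+4)h(1-\eta)>(i+3)h,\qquad\text{and hence}\qquad\pi>z_{i+2}.\tag{A.8}$$
As long as $\pi\ge z_{i+2}$ during the phase, types below $z_i$ do not exit, and the seed exits at rate at most $Q(|z_{i+2}|)$. So the participation rate of the seed stays at least $1-(i+1)\eta/k$, and the strict inequality (A.8) persists. By continuity, $\pi>z_{i+2}$ throughout the phase.

Types below $z_{i+1}$ therefore have entry exposure at least $L$ in this phase, and no exit exposure. They end the phase with $x\ge1-\eta$. This proves (A.7) for $i+1$.

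For $i=k-4$, the two sets in (A.7) cover almost all types. So $\bar x\ge1-\eta>1-\varepsilon$ at that time. By Corollary 1, $\bar x_t$ then converges to the only aggregate equilibrium $0$. □

## A.6 Proof of Theorem 4 and Corollary 2

For each integer $k\ge2$, define three subsets of $\mathcal Q^2$.

- $\mathcal D_k$ consists of the pairs for which the solution from $x_0\equiv1-1/k$ has $\bar x_t<1/k$ at some $t>k$.
- $\mathcal U_k$ consists of the pairs for which the solution from $x_0\equiv1/k$ has $\bar x_t>1-1/k$ at some $t>k$.
- $\mathcal P_k$ consists of the pairs with $Q_I'>0$ and $Q_O'>0$ on $[1/k,1]$.

All three are open, the first two by continuous dependence. The set $\mathcal P_k$ is dense, because $(1-\eta)Q(q)+\eta q^2$ approximates $Q$ as $\eta\to0$.

*Density of $\mathcal D_k$.* Consider the pairs such that $Q_I=0$ on some interval $[0,d]$ with $d>0$, and $Q_O>0$ on $(0,1]$. They are dense. Indeed, $Q_O$ can be approximated as above, and $Q'(0)=0$ implies that $Q(\cdot-d)$ belongs to $\mathcal Q$ and converges to $Q$ as $d\to0$. We show that, for such a pair, the solution from $x_0\equiv1-1/k$ has $\bar x_t\to0$.

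The potential $\Phi_t:=\bar x_t^2/2-\int_0^1\theta\,x_t(\theta)\,d\theta$ is bounded. Every entry has a gain of at least $d$, so
$$\dot\Phi_t=\int_0^1|\bar x_t-\theta|\,|\dot x_t(\theta)|\,d\theta\ \ge\ d\int_0^1\max\{\dot x_t(\theta),0\}\,d\theta.$$
Hence the total inflow over $[0,\infty)$ is finite. As $\bar x_t\ge0$, the total outflow is finite too. So $\bar x_t$ has a limit $y$.

Suppose $y>0$. Since $Q_O>0$ on $(0,1]$, we have $x_t(\theta)\to0$ for every $\theta>y$. Choose $t_0$ such that $\bar x_t\le y+d/2$ for all $t\ge t_0$. Types in $(\max\{y-d/2,0\},\,y)$ never enter after $t_0$. By (5), their nonparticipation rates are at least $e^{-t_0}/k$ at time $t_0$, and hence at all later times. Therefore
$$y=\lim_{t\to\infty}\bar x_t\le y-\min\{y,d/2\}\,e^{-t_0}/k,$$
a contradiction. Thus $y=0$, and $\mathcal D_k$ is dense.

The symmetry $\theta\mapsto1-\theta$, $x\mapsto1-x$, $Q_I\leftrightarrow Q_O$ shows that $\mathcal U_k$ is dense as well. By Baire's theorem, $\mathcal G:=\bigcap_{k\ge2}(\mathcal D_k\cap\mathcal U_k\cap\mathcal P_k)$ is a dense $G_\delta$ set.

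*General initial compositions.* We use the standard comparison argument for cooperative systems. The right side of (3) is nonincreasing in $x_t(\theta)$. It is nondecreasing in $\bar x_t$, with some Lipschitz constant $\Lambda$. So, for two solutions $x$ and $x'$, the quantity $\Delta_t:=\int\max\{x_t-x_t',0\}\,dP$ satisfies
$$\dot\Delta_t\le\Lambda\max\{\bar x_t-\bar x_t',0\}\le\Lambda\Delta_t$$
at almost all times. Thus $x_0\le x_0'$ implies $\bar x_t\le\bar x_t'$ for all $t$.

If $\inf x_0>0$ and $\sup x_0<1$, then $1/k\le x_0\le1-1/k$ for all large $k$. For a pair in $\mathcal G$, comparison with the solutions from these two constants gives times after $k$ at which $\bar x_t<1/k$ and at which $\bar x_t>1-1/k$. This proves Theorem 4. □

*Proof of Corollary 2.* For $\lambda\in(0,1)$, the equation $y=\frac12+\lambda(y-\frac12)$ has the single solution $\frac12$. For $\lambda=1$ and $x_0\equiv\frac12$, Theorem 4 gives $n+1$ successive times at which $\bar x_t$ is alternately below $1/n$ and above $1-1/n$. By continuous dependence, these finitely many strict inequalities persist for $\lambda$ close to $1$. □
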